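\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{\LARGE\bf A short proof of the iteration certificate of a direct
algorithm for input-constrained MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solver for real-time Model Predictive Control (MPC) must be known in advance
to finish within one sampling period. For input-constrained MPC, Wu and Braatz
obtained such a guarantee from a feasible full-Newton interior-point algorithm
whose number of iterations depends only on the dimension and the tolerance.
This note gives a shorter proof of their theorem for the same algorithm,
initial point, and constants. The new multipliers and slacks are written in a
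factored form that displays their positivity and the duality gap. One scalar
inequality then handles the Newton step and the parameter update together, and
a trigonometric substitution handles the initial point. The note also makes
precise the sense in which the iteration count is \textit{exact}.
\end{abstract}

\section{Introduction}
Model predictive control (MPC) with input bounds solves a box-constrained
quadratic program (Box-QP) in every sampling period. The data of this problem
change from one period to the next, while its dimension $n$ stays fixed. An
iteration count that does not involve the data therefore certifies the
execution time for the whole closed-loop run.

Wu and Braatz \cite[Thms.~1 and~2]{wu2025direct} proved such a count for a
feasible interior-point method (IPM). Their algorithm performs
\begin{equation}\label{eq:N}
\mathcal N=\left\lceil\frac{\log(\frac{2n}{\epsilon})}
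{-2\log\big(\frac{\sqrt{2n}}{\sqrt{2n}+\sqrt2-1}\big)}\right\rceil+1
\end{equation}
iterations and ends with a duality gap of at most $\epsilon$. They call the
count \textit{exact} because the gap also obeys a nearly matching lower bound
at every iteration. This note derives both bounds from two short lemmas.

\subsection{Related work}
The algorithm of \cite{wu2025direct} uses the square-root search direction that
Darvay \cite{darvay2003} introduced for linear programs and Achache
\cite{achache2006} extended to convex QPs. Its analysis follows the pattern of
those papers. Positivity is obtained by a continuity argument along the Newton
step. Proximity to the central path is obtained from a quadratic convergence
estimate, a lower bound on the smallest complementarity product, and a triangle
inequality for the parameter update. The proof in \cite{wu2025direct} also
needs two polynomial inequalities in $n$, one for the initial point and one for
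exactness.

The theorem is reused by citation in \cite{wu2024soft}. The later Box-QP
analyses \cite{wu2025cubic,wu2025pc} have an easier initialization, but they
use the classical Newton direction and other scalings of the objective. They
thus certify different algorithms, with counts other than \eqref{eq:N}. We know
of no shorter proof of the theorem than the original one.

The closest source for the present argument is Permenter's log-domain IPM
\cite[Def.~2.1 and Lemma~3.3]{permenter2022}. There, a primal-dual pair of the
form \eqref{eq:factored} below is built from the log-domain Newton direction,
and its feasibility and gap are read off from that form. Permenter's method
updates its iterates differently and is analyzed through a divergence. We use
the fact that the iterates of \cite{wu2025direct} themselves have this form.
Our vector $w$ is $q/(2\tau)$ in the notation of \cite{wu2025direct}, and the
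relations \eqref{eq:monotone} and \eqref{eq:product}, which are rederived here,
belong to the Darvay-type analysis.

\subsection{Contribution}
The algorithm, the initial point, and the neighborhood are those of
\cite{wu2025direct}. The proof is simplified in three places.
\begin{itemize}
\item[1)] \textit{No continuity argument.} The factored form gives the sign of
each new variable directly.
\item[2)] \textit{No separate convergence and update estimates.} Each entry of
the next residual lies in an explicit interval, and the induction closes with
$\frac14+\frac14=\frac12$.
\item[3)] \textit{No polynomial expansion for the initial point.} The required
bound reduces to $|x|\le|\tan x|$, which also explains the scaling factor
$1/\sqrt{n+1}$.
\end{itemize}
No result of the cited papers is used in the proof. We also show that the word
\textit{exact} cannot be strengthened to say that the gap always stays above
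$\epsilon$ until the last iteration (Section~\ref{sec:exact}).

\subsection{Notation}
Products, quotients, squares, square roots, and inequalities of vectors are
taken entrywise. The Euclidean and maximum norms are $\|\cdot\|$ and
$\|\cdot\|_\infty$. The symbol $e$ stands for an all-ones vector of suitable
length, $\col(x,y)$ stacks $x$ on top of $y$, and
$\Omega=[I,-I]\in\mathbb R^{n\times2n}$. The index $i$ labels entries and $k$
labels iterations.

\section{Input-constrained MPC}
Once the states are eliminated, the MPC problem is to minimize
$\frac12y^\top Qy+y^\top f$ over $l\le y\le u$, where $Q$ is symmetric positive
definite and $l<u$. With $D=\diag(u-l)$, the substitution
$y=\frac12(Dz+u+l)$ gives the equivalent problem
\begin{equation}\label{eq:qp}
\min_z\ \tfrac12z^\top Hz+z^\top h\quad\text{s.t.}\quad -e\le z\le e,
\end{equation}
where $H=DQD$ and $h=D(Q(u+l)+2f)$. From here on, $H$ may be any symmetric
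positive semidefinite matrix. Since $z=0$ solves \eqref{eq:qp} when $h=0$, we
assume $h\ne0$.

\section{Feasible full-Newton IPM}
As in \cite{wu2025direct}, multiply the objective by $2\lambda/\|h\|_\infty$
with $\lambda=1/\sqrt{n+1}$, and write
\[
M=\frac{2\lambda}{\|h\|_\infty}H,\qquad a=\frac{\lambda}{\|h\|_\infty}h .
\]
Then $M$ is positive semidefinite and $a_i^2\le\frac1{n+1}$ for all $i$. Let
$v,s\in\mathbb R^{2n}$ collect the multipliers and the slacks of the bounds.
The optimality conditions consist of the linear equations
\begin{equation}\label{eq:linear}
Mz+2a+\Omega v=0,\qquad \Omega^\top z+s=e,
\end{equation}
together with $v,s\ge0$ and $vs=0$. The duality gap is $v^\top s$. Let
$\mathcal F^0$ be the set of solutions $(z,v,s)$ of \eqref{eq:linear} with
$v,s>0$. For $\tau>0$, define the neighborhood
\[
\mathcal C(\tau)=\Big\{(z,v,s)\in\mathcal F^0:\
\big\|e-\sqrt{vs}/\tau\big\|^2\le\tfrac12\Big\}.
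\]

\subsection{Strictly feasible initial point}
The starting point of \cite{wu2025direct} is
\begin{equation}\label{eq:init}
z_0=0,\qquad v_0=\col(e-a,\,e+a),\qquad s_0=e .
\end{equation}
It belongs to $\mathcal F^0$ because $\Omega v_0=-2a$ and $\|a\|_\infty<1$. Its
duality gap is $2n$.

\subsection{Algorithm description}
Given $(z,v,s)\in\mathcal F^0$ and $\tau>0$, put $d=\sqrt{v/s}$. Newton's
method for \eqref{eq:linear} and $\sqrt{vs}=\tau e$ leads to
\begin{subequations}\label{eq:newton}
\begin{align}
&M\Delta z+\Omega\Delta v=0,\qquad \Omega^\top\Delta z+\Delta s=0,
\label{eq:newton_a}\\
&\Delta v/d+d\,\Delta s=2(\tau e-\sqrt{vs}).\label{eq:newton_b}
\end{align}
\end{subequations}
Eliminating $\Delta s$ and $\Delta v$ leaves
\begin{equation}\label{eq:reduced}
\big(M+\Omega\diag(d^2)\Omega^\top\big)\Delta z=2\Omega(v-\tau d).
\end{equation}
The matrix in \eqref{eq:reduced} is positive definite, so \eqref{eq:newton} has
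a unique solution. At each iteration, $\tau$ is divided by
\begin{equation}\label{eq:rho}
\rho=1+\frac{\sqrt2-1}{\sqrt{2n}},
\end{equation}
which is the number $1/(1-\eta)$ of \cite{wu2025direct}.
Algorithm~\ref{alg} restates the method in this notation.

\begin{algorithm}
\caption{The algorithm of Wu and Braatz \cite{wu2025direct} for
\eqref{eq:qp}}\label{alg}
Start from \eqref{eq:init} with $\tau_0=\rho$, and take $\mathcal N$ from
\eqref{eq:N}.\\
\textbf{for} $k=1,\dots,\mathcal N$ \textbf{do}
\begin{enumerate}
\item set $\tau_k=\tau_{k-1}/\rho$;
\item solve \eqref{eq:newton} at $(z_{k-1},v_{k-1},s_{k-1})$ with
$\tau=\tau_k$;
\item add the full step to obtain $(z_k,v_k,s_k)$.
\end{enumerate}
\textbf{end}\\
\textbf{return} the last iterate.
\end{algorithm}

\subsection{Convergence and iteration count}
The first lemma starts the induction, and the second continues it.

\begin{lemma}\label{lem:init}
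The point \eqref{eq:init} lies in $\mathcal C(1)$.
\end{lemma}
\begin{proof}
Fix $i$ and write $a_i=\sin2\alpha$ with $|\alpha|<\pi/4$, so that
$\sqrt{1\pm a_i}=\cos\alpha\pm\sin\alpha$. The entries $i$ and $n+i$ contribute
to $\|e-\sqrt{v_0s_0}\|^2$ the amount
$2(1-\cos\alpha)^2+2\sin^2\alpha$, which equals
\[
4(1-\cos\alpha)\le2\alpha^2\le\frac{\tan^22\alpha}{2}
=\frac{a_i^2}{2(1-a_i^2)}\le\frac1{2n}.
\]
Summing over $i=1,\dots,n$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(z,v,s)\in\mathcal C(\tau)$, and let $(z_+,v_+,s_+)$ be the result of the
full step \eqref{eq:newton}. Then $(z_+,v_+,s_+)\in\mathcal C(\tau/\rho)$ and
\[
(2n-\tfrac12)\tau^2\le v_+^\top s_+\le2n\tau^2 .
\]
\end{lemma}
\begin{proof}
Put $r=e-\sqrt{vs}/\tau$. Since $v/d=ds=\sqrt{vs}$, we have
\[
v=\tau d(e-r),\qquad s=\tau(e-r)/d,
\]
and \eqref{eq:newton_b} says that $v_+/d+ds_+=2\tau e$. Hence, for some
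$w\in\mathbb R^{2n}$,
\begin{equation}\label{eq:factored}
v_+=\tau d(e+w),\qquad s_+=\tau(e-w)/d .
\end{equation}
Subtracting gives $\Delta v=\tau d(r+w)$ and $\Delta s=\tau(r-w)/d$. By
\eqref{eq:newton_a},
\begin{equation}\label{eq:monotone}
\tau^2(\|r\|^2-\|w\|^2)=\Delta v^\top\Delta s=\Delta z^\top M\Delta z\ge0,
\end{equation}
so $\|w\|^2\le\frac12$. Now \eqref{eq:factored} shows that $v_+,s_+>0$, and
\eqref{eq:newton_a} preserves \eqref{eq:linear}, so the new point is in
$\mathcal F^0$. Moreover,
\begin{equation}\label{eq:product}
v_+s_+=\tau^2(e-w^2),
\end{equation}
and summing the entries gives both bounds on the gap.

By \eqref{eq:product}, the residual of the new point for the parameter
$\tau/\rho$ is $r_+=e-\rho\sqrt{e-w^2}$. Since $\rho\ge1$ and
$1-w_i^2\le\sqrt{1-w_i^2}\le1$, its entries satisfy
\[
-(\rho-1)\le r_{+,i}\le w_i^2 .
\]
Thus $r_{+,i}^2\le(\rho-1)^2+w_i^4$. As
$\sqrt{2n}(\rho-1)=\sqrt2-1\le\frac12$,
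\[
\|r_+\|^2\le2n(\rho-1)^2+\|w\|^4\le\tfrac14+\tfrac14=\tfrac12 .\qedhere
\]
\end{proof}

\begin{theorem}[Wu and Braatz]\label{thm}
The iterates of Algorithm~\ref{alg} are well defined and strictly feasible. For
every $k\ge1$,
\begin{equation}\label{eq:sandwich}
2n\tau_{k+1}^2<\big(1-\tfrac1{4n}\big)2n\tau_k^2\le v_k^\top s_k\le2n\tau_k^2,
\end{equation}
where $\tau_k=\rho^{1-k}$. For $0<\epsilon<2n$, the number $\mathcal N$ in
\eqref{eq:N} is exactly the first $k$ with $2n\tau_k^2\le\epsilon$.
Consequently, for all problem data,
\[
v_{\mathcal N}^\top s_{\mathcal N}\le\epsilon,\qquad
v_k^\top s_k>\epsilon\quad\text{for }0\le k\le\mathcal N-2 .
\]
\end{theorem}
\begin{proof}
Since $\tau_1=1$, Lemmas~\ref{lem:init} and~\ref{lem:step} give by induction
that $(z_k,v_k,s_k)\in\mathcal C(\tau_{k+1})$ for $k\ge0$, along with the last
two inequalities in \eqref{eq:sandwich}. For the first one, note that
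$2n\rho^2>2n+2(\sqrt2-1)\sqrt{2n}>2n+1$, and so
$(1-\frac1{4n})2n\rho^2>2n+\frac12-\frac1{4n}>2n$.

The condition $2n\tau_k^2\le\epsilon$ is equivalent to
$k-1\ge\log(2n/\epsilon)/(2\log\rho)$, that is, to $k\ge\mathcal N$. The
remaining claims follow from \eqref{eq:sandwich} and $v_0^\top s_0=2n$.
\end{proof}

If $\epsilon\ge2n$, then every iterate, including the initial one, already
meets the tolerance.

\begin{remark}\label{rem:half}
The proofs remain valid when the constant $\sqrt2-1$ in \eqref{eq:rho} and
\eqref{eq:N} is raised to $\frac12$. For large $n$, this lowers the certified
count by about $17\%$.
\end{remark}

\subsection{In what sense the count is exact}\label{sec:exact}
The chain \eqref{eq:sandwich} is what the proof of
\cite[Thm.~2]{wu2025direct} establishes under the name of exactness. It shows
that a stopping test on the measured gap could save at most one iteration, and
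that it saves none when
\begin{equation}\label{eq:test}
(2n-\tfrac12)\tau_{\mathcal N-1}^2>\epsilon .
\end{equation}
This condition involves only $n$ and $\epsilon$. One might read
\textit{exact} as the stronger claim that
$v_{\mathcal N-1}^\top s_{\mathcal N-1}>\epsilon$ for every tolerance. The next
remark, which the proof above does not need, shows that this claim is false.

\begin{remark}
For every problem \eqref{eq:qp} with $h\neq0$, there are arbitrarily small
$\epsilon$ with $v_{\mathcal N-1}^\top s_{\mathcal N-1}\le\epsilon$.

Indeed, let the iteration run indefinitely, and suppose that the upper bound in
\eqref{eq:sandwich} is attained at both $k$ and $k+1$. By \eqref{eq:product},
$w=0$ in both steps. Then $v_ks_k=\tau_k^2e$, so step $k+1$ uses
$d=\tau_ke/s_k$, and \eqref{eq:factored} gives $s_{k+1}=s_k/\rho$. This is
impossible, because \eqref{eq:linear} forces $e^\top s=2n$. Hence
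$2n\tau_{k+1}^2<v_k^\top s_k<2n\tau_k^2$ for infinitely many $k$. For each such
$k$, the tolerance $\epsilon=v_k^\top s_k$ has $\mathcal N=k+1$.
\end{remark}

\subsection{Execution-time certificate}
Algorithm~\ref{alg} never tests the gap, so it runs $\mathcal N$ iterations in
either case. Each iteration consists of one Cholesky solve of
\eqref{eq:reduced} and a fixed list of vector operations. The total work is
therefore $\mathcal N\big(\frac13n^3+O(n^2)\big)$ floating-point operations and
is determined by $n$ and $\epsilon$ alone. An itemized count is given in
\cite[Thm.~3]{wu2025direct}.

\section{Numerical example}
The AFTI-16 experiment in \cite{wu2025direct} uses $\epsilon=10^{-6}$ and
$n=10,20,30,40$. Table~\ref{tab} evaluates \eqref{eq:N} and \eqref{eq:test} for
these settings; no simulation is involved. Every ratio in the last row exceeds
one. In these four cases the gap therefore first meets the tolerance at
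iteration $\mathcal N$, for the aircraft model and for any other data with
$h\ne0$.

\begin{table}[!htbp]
\caption{Iteration count and condition \eqref{eq:test} for
$\epsilon=10^{-6}$}\label{tab}
\centering
\begin{tabular}{ccccc}
\toprule
$n$ & 10 & 20 & 30 & 40\\
\midrule
$\mathcal N$ & 96 & 139 & 173 & 202\\
$(2n-\frac12)\tau_{\mathcal N-1}^2/\epsilon$ & 1.14 & 1.12 & 1.09 & 1.09\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
This note rederives the iteration certificate of Wu and Braatz, including its
two-sided bound on the duality gap, from one estimate at the initial point and
one estimate per step. The estimates in Lemma~\ref{lem:step} use the problem
data only through $\Delta v^\top\Delta s\ge0$. They therefore also apply to the
square-root direction for other convex QPs and for monotone linear
complementarity problems, whenever a starting point in the neighborhood is
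available.

\end{document}
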